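# When Do Lockdowns Backfire? Distancing Fatigue and the Growth Rate of an Epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a lockdown produces a higher epidemic peak, or more infections in total, than no policy at all. We use the SIR model of Carnehl, Fukuda and Kos, in which identical myopic individuals have quadratic distancing costs and build up fatigue that fades at rate $r$. The answer depends on how $r$ compares with the initial growth rate $\beta-\gamma$ of the epidemic. If $r\ge\beta-\gamma$, no lockdown raises either outcome, however strong the fatigue. If $r<\beta-\gamma$, every lockdown that changes behavior and ends by a given date raises both, provided the initial seed of infection is small enough. We then find the worst case for the peak. A policy that lowers the cost of distancing multiplies the peak by at most $\sqrt2$, and this constant is sharp. For policies that mandate distancing, the worst-case factor at fixed $\beta$ and $\gamma$ is asymptotic to $\Lambda\sqrt{\gamma/r}$ as $r\to0$, and we determine $\Lambda$.

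## 1 Introduction

People who are asked to stay at home today may be less willing to do so next month. In March 2020 this concern was used in the United Kingdom as an argument for postponing restrictions (Harvey, 2020). In its strongest form, the argument says that an early lockdown is worse than none, because it uses up distancing that people would have chosen freely when it mattered more. This paper asks when that is true and how large the damage can be.

Carnehl, Fukuda and Kos (2022), henceforth CFK, provide a model in which the question can be posed. Myopic individuals choose how much to distance at a quadratic cost. Past distancing raises that cost, and the resulting fatigue decays exponentially. CFK prove that fatigue by itself leaves the epidemic with a single peak. They also simulate a year-long lockdown and find that it raises peak prevalence from about 15% to about 27%. They give no condition for such an outcome. One might expect it to require strong fatigue and a harsh lockdown.

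We show that whether backfiring is possible depends on neither. It depends on whether *the half-life of fatigue exceeds the initial doubling time of the epidemic*. If it does not, no lockdown of any timing, length or strictness raises the peak or the final size (Proposition 1). If it does, then for a small enough seed every lockdown that changes behavior and ends by a given date raises both, however weak the fatigue (Proposition 2). For every half-life, we also give a test on the current state that certifies that no lockdown imposed from then on can backfire.

The size of the damage depends on the instrument. A *closure* lowers the cost of distancing, for example by shutting venues. It can multiply the peak by at most $\sqrt2$, and no smaller constant works (Proposition 3). A *mandate* imposes a minimum level of distancing. For mandates there is no such constant. As fatigue becomes more persistent, the worst-case factor grows like the square root of its half-life, with a coefficient that we determine (Propositions 4 and 5).

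**Related Literature.** The closest work is CFK. We take their model, whose fatigue specification follows Baucells and Zhao (2019), and we use their description of the epidemic without policy. Carnehl, Fukuda and Kos (2023) show that, absent fatigue, a lower constant distancing cost reduces the peak and the final size.

In the SIR model without behavior, adding restrictions to an existing policy can increase infections (Chikina and Pegden, 2020). Even so, total incidence never exceeds its level without intervention (Britton and Leskelä, 2023). Propositions 1 and 2 identify the recovery rates for which this guarantee survives voluntary distancing and fatigue.

Caulkins et al. (2021) compute optimal lockdowns numerically when fatigue erodes compliance. Mohammed and Alsammani (2026) study fatigue in an endemic model of risk awareness. Lamata-Otín et al. (2026) find that pathogen evolution can make the post-lockdown peak non-monotone in the lockdown's length. We know of no earlier exact condition for fatigue to make a lockdown backfire, and of no sharp bound on the effect.

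Our tools have classical origins. Using a compartment as a clock goes back to Kermack and McKendrick (1927). The comparison arguments are of the Kamke–Müller type (Smith, 1995). Passing to a quantity that the control does not move directly is in the spirit of Goh (1966). Lemma 3 is a weak but rigorous form of the approximation, used by Gans (2022), that the reproduction number stays near one.

## 2 Model

The shares of susceptible, infected and recovered individuals are $S$, $I$ and $R$. Susceptible individuals choose distancing $d\in[0,1]$, or equivalently exposure $\varepsilon=1-d$, and carry fatigue $\varphi$. The dynamics are

$$
\dot S=-\beta\varepsilon SI,\qquad \dot I=I(\beta\varepsilon S-\gamma),\qquad \dot R=\gamma I,\qquad \dot\varphi=kd-r\varphi, \tag{1}
$$

starting from $(S,I,R,\varphi)=(1-I_0,I_0,0,0)$ with $I_0\in(0,1)$. We assume $\beta>\gamma>0$ and write $\rho:=\gamma/\beta$. Fatigue accumulates at rate $k>0$ and fades at the recovery rate $r>0$.

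### 2.1 Lockdowns

A *lockdown* is a pair of piecewise continuous functions $\ell:[0,\infty)\to(0,1]$ and $m:[0,\infty)\to[0,1]$ with $\inf\ell>0$. At each date an individual minimizes

$$
\tfrac12\big(c_0\ell(t)+\varphi(t)\big)d^2+\beta\eta I(t)(1-d)\quad\text{over } d\in[m(t),1].
$$

Here $c_0>0$ is the baseline distancing cost and $\eta>0$ is the cost of infection. Hence

$$
d(t)=\max\left\{m(t),\ \min\left\{1,\frac{\beta\eta I(t)}{c_0\ell(t)+\varphi(t)}\right\}\right\}. \tag{2}
$$

The right-hand side is Lipschitz in the state, so (1) and (2) determine a unique equilibrium path.

A lockdown is a *closure* if $m\equiv0$ and a *mandate* if $\ell\equiv1$. Closures are the policies in CFK's formal model. Mandates capture the fixed reduction in activity in their year-long simulation.

A lockdown is *inactive* at $t$ if $\ell(t)=1$ and $m(t)=0$. It *ends by* $T$ if it is inactive after $T$. We evaluate it by the peak and the final size,

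$$
P:=\sup_{t\ge0} I(t),\qquad Z:=1-\lim_{t\to\infty}S(t).
$$

### 2.2 The Laissez-Faire Benchmark

*Laissez-faire* is the policy that is always inactive, and hats denote its path and outcomes. Throughout, we assume that the laissez-faire epidemic takes off:

$$
\beta(1-I_0)\left(1-\frac{\beta\eta I_0}{c_0}\right)>\gamma. \tag{3}
$$

**Definition 1.** A lockdown *changes behavior* if its path differs from the laissez-faire path. It *backfires* if $P>\hat P$ or $Z>\hat Z$.

We use the following facts about the benchmark.

**Lemma 1** (CFK, Propositions 1 and 3). *Under laissez-faire, $\hat I(t)\to0$ and $\hat Z>1-\rho$. There are dates $0<t_I\le t_\varphi<\infty$ such that $\hat I$ is nondecreasing before $t_I$ and nonincreasing afterward, and $\hat\varphi$ is nondecreasing before $t_\varphi$ and nonincreasing afterward.*

All other results are proved in Appendix A.

## 3 Fatigue Recovery and the Possibility of Backfiring

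### 3.1 Fast Recovery and Safe Dates

**Proposition 1.** *If $r\ge\beta-\gamma$, no lockdown backfires. More generally, for any $r>0$, a lockdown that is inactive before $t_0$ does not backfire if*

$$
\beta\hat S(t_0)\left(1-\frac rk\hat\varphi(t_0)\right)-\gamma\le r. \tag{4}
$$

*Once (4) holds, it holds at all later dates, and it holds at $t_\varphi$.*

For intuition, note that $I+S-\rho\log S$, which is constant without distancing, falls at rate $\gamma dI$. A unit of distancing is therefore valuable in proportion to prevalence. Extra distancing today displaces some distancing later, when prevalence may be higher. But prevalence grows at rate at most $\beta-\gamma$, while the fatigue that causes the displacement fades at rate $r$.

The proof follows the quantity

$$
\left(1-\frac rk\varphi\right)I^{-r/\gamma}, \tag{5}
$$

which is constant under complete distancing. It compares the lockdown with laissez-faire at equal values of $S$. Under (4), the lockdown keeps prevalence weakly lower and (5) weakly higher.

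In (4), the factor $1-r\hat\varphi/k$ is an exponentially weighted average of past exposure, with full exposure before date zero. The test thus asks whether the epidemic would grow at rate at most $r$ if people behaved as they have on average in the recent past.

### 3.2 Slow Recovery and Early Lockdowns

**Proposition 2.** *Suppose $r<\beta-\gamma$, and fix $\eta,c_0,k,T>0$. There is $\bar I>0$ such that, if $I_0<\bar I$, every lockdown that changes behavior and ends by $T$ has $P>\hat P$ and $Z>\hat Z$.*

The rough reason is as follows. A unit of early distancing brings a gain of order $I_0$. The epidemic then needs time of about $\log(1/I_0)/(\beta-\gamma)$ to become sizable. By then the extra fatigue has shrunk to order $I_0^{r/(\beta-\gamma)}$. Both effects are small, but the second dominates when $r<\beta-\gamma$.

Propositions 1 and 2 together give an exact threshold.

**Corollary 1.** *Fix $\beta,\gamma,\eta,c_0,k$ and $r$. There exist a seed satisfying (3) and a lockdown that backfires if and only if $r<\beta-\gamma$. The same is true if only closures, or only mandates, are allowed.*

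CFK's calibration has $\beta-\gamma=0.3$ per day, so the critical half-life of fatigue is about 2.3 days. Their values $r=0.01$ and $r=0.05$ both lie well inside the region where backfiring is possible.

## 4 Policy Instruments and the Size of the Peak

### 4.1 Closures

**Proposition 3.** *Every closure satisfies $P\le\sqrt2\,\hat P$. For every $\beta>\gamma$ and $\eta>0$, the supremum of $P/\hat P$ over $c_0,k,r,I_0$ and closures equals $\sqrt2$. It is approached by closures of constant strictness that start at date zero and are lifted once.*

A closure cannot make people distance much when there is little risk to avoid. This limits the fatigue it can create.

To see where $\sqrt2$ comes from, ignore recovery and set $a^2=2k\eta R/\rho$. Under laissez-faire, the distancing cost equals $\sqrt{c_0^2+a^2}$. A closure that removes the baseline cost entirely produces fatigue $a$, so the cost upon reopening is $c_0+a$. The ratio of the two costs is at most $\sqrt2$, with equality at $a=c_0$. The proof shows that this factor bounds the peak for every $r$ and every pattern of closing and reopening.

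In particular, a ratio like the $27/15$ in CFK's simulation cannot be produced by any closure, whatever the parameters.

### 4.2 Mandates

A mandate can create fatigue while there is almost no infection. Its effect is still limited. A mandate strict enough to shrink the epidemic also gives people time to recover while the epidemic regrows.

To state the resulting bound, fix $b>0$ and let $Y_b$ solve

$$
Y_b'(\sigma)=e^{-\sigma}-\frac{\rho}{1-Y_b(\sigma)/b},\qquad Y_b(0)=0, \tag{6}
$$

up to the first zero $\sigma_b$ of $Y_b'$. This zero exists because $Y_b'>0$ requires $1-Y_b/b>\rho e^{\sigma}$. Set $\Pi(b):=Y_b(\sigma_b)$, and note that

$$
0<\Pi(b)\le\min\{1,(1-\rho)b\}. \tag{7}
$$

With $\sigma=-\log S$, equation (6) describes the epidemic with no fatigue, constant distancing cost $\beta\eta b$ and a vanishing seed. Its peak is $\Pi(b)$.

**Proposition 4.** *Every lockdown satisfies*

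$$
P\le I_0+\Pi\!\left(\frac{c_0+(1-\rho)k/r}{\beta\eta}\right).
$$

The term $(1-\rho)k/r$ is the long-run fatigue from distancing just enough to stop a small outbreak from growing.

Now fix $\beta$ and $\gamma$. Let $A(r)$ be the supremum of $P/\hat P$ over all lockdowns and all $\eta,c_0,k,I_0$ satisfying (3). By Section 3, $A(r)=1$ exactly when $r\ge\beta-\gamma$.

**Proposition 5.** *As $r\to0$,*

$$
A(r)\sim\Lambda\sqrt{\frac\gamma r},\qquad\text{where}\qquad
\Lambda:=\sqrt{\frac{1-\rho}{2}}\;\frac{\sup_{b>0}\Pi(b)/\sqrt b}{\max_{s\in[\rho,1]}\sqrt{1-s}\,(1-\rho/s)}\in(0,\infty).
$$

*The same asymptotics hold if one allows only a single mandate at level $m=1-\rho$ that starts at date zero and is lifted once.*

In the worst case, $k/(\beta\eta)$ is of order $r$. Under laissez-faire, tired people let the infection spread, so the epidemic runs its course before fatigue approaches its long-run level. The peak is then of order $\sqrt r$. The mandate instead freezes the epidemic while fatigue builds to that level. After it is lifted, the peak is of order one.

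## 5 Conclusion

In the CFK model, a lockdown can be worse than inaction exactly when fatigue fades more slowly than the epidemic initially grows. Closures raise the peak by at most about 41%, while mandates admit no bound that is uniform in the recovery rate.

These results concern infections and not welfare. They give no credit for time bought until a vaccine arrives, and they rely on identical myopic individuals and exponential recovery. For $r<\beta-\gamma$ and a given seed, we have not classified all lockdowns that backfire. Nor have we determined the worst-case increase in the final size.

## Appendix A: Proofs

### Preliminaries

Dividing $c_0$, $k$ and $\varphi$ by $\beta\eta$ allows us to set $\beta\eta=1$. Write

$$
c:=c_0+\varphi,\qquad g:=\dot I/I=\beta\varepsilon S-\gamma,\qquad u_+:=\max\{u,0\}.
$$

Differential relations are understood almost everywhere. The letter $L$ denotes a finite constant that may change from line to line.

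On every path, $S,I>0$ and $0\le\varphi<k/r$. Also $I\to0$, because $I$ is integrable and has a bounded derivative.

Moreover, $I<c$ at all times. This holds at date zero by (3). Just before a first time with $I=c$, distancing would be close to one and so $\dot I<0<\dot c$, which is impossible. Hence $d\ge I/c$, with equality when the lockdown is inactive.

We use two clocks, $\sigma:=-\log S$ and $x:=R/\gamma$. They satisfy $\dot\sigma=\beta\varepsilon I$ and $\dot x=I$, and both are strictly increasing under laissez-faire. Whenever $\varepsilon>0$,

$$
\dot I=\dot\sigma\,(e^{-\sigma}-\rho/\varepsilon). \tag{8}
$$

In the second clock, $S=1-\gamma x-I$ and

$$
\frac{dI}{dx}=g,\qquad \frac{d\varphi}{dx}=\frac{kd-r\varphi}{I},\qquad \hat c\,\frac{d\hat c}{dx}=k-\frac{r\hat c\hat\varphi}{\hat I}. \tag{9}
$$

The last equation gives $\hat c^2\le c_0^2+2kx$. At the laissez-faire peak, $\hat I=\hat c(1-\rho/\hat S)$ and $\gamma x\le1-\hat S$. Therefore

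$$
\hat P\le\max_{S\in[\rho,1]}\left(1-\frac\rho S\right)\sqrt{c_0^2+\frac{2k(1-S)}\gamma}. \tag{10}
$$

**Lemma 2.** *Let $u,v$ be absolutely continuous on a compact interval and nonpositive at its left end. Suppose $u'\le Lv_+$ where $u>0$, and $v'\le Lu_+$ where $v>0$. Then $u,v\le0$ throughout.*

*Proof.* Apply Gronwall's inequality to $u_++v_+$. ∎

**Lemma 3.** *Fix $s\in(\rho,1)$. On any path with $Z\ge1-\rho$ and $P$ small enough, there is a time at which*

$$
R>1-s,\qquad S\ge s-O(\sqrt P),\qquad d\ge1-\rho/s-O(\sqrt P).
$$

*The constants depend only on $\rho$ and $s$.*

*Proof.* For small $P$, the variable $R$ traverses $(1-s,\,1-s+\sqrt P)$. Since $dI/dR=g/\gamma$ and $I$ changes by at most $P$, we have $g\le\gamma\sqrt P$ somewhere in this interval. At that point $S\ge s-\sqrt P-P$ and $\varepsilon\le\rho(1+\sqrt P)/S$. ∎

### Proof of Proposition 1

Let $y:=1-r\varphi/k\in(0,1]$, so that $\dot y=r(\varepsilon-y)$.

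*Step 1: condition (4) persists.* Let $Q:=\beta\hat S\hat y-\gamma$. On $[0,t_\varphi]$, both $\hat S$ and $\hat y$ are nonincreasing, and hence so is $Q$. On $[t_\varphi,\infty)$, the function $\hat y$ is nondecreasing, so $\hat y\le\hat\varepsilon$ and $Q\le\hat g\le0$. This proves the last sentence of the proposition.

If $r\ge\beta-\gamma$, then (4) holds at $t_0=0$. It thus suffices to prove the general claim.

*Step 2: a change of variables.* Let $w:=\log y-(r/\gamma)\log I$, the logarithm of (5). Then

$$
\dot w=r\varepsilon\left(\frac1y-\frac S\rho\right)=\dot\sigma\,H(\sigma,I,w),\qquad
H(\sigma,I,w):=\frac r\beta\left(e^{-w}I^{-1-r/\gamma}-\frac{e^{-\sigma}}{\rho I}\right).
$$

The function $H$ does not involve the policy. It is decreasing in $w$, and

$$
\frac{\partial H}{\partial I}=\frac{r}{\beta\gamma yI^2}\,(\beta Sy-\gamma-r),\qquad\text{where } S=e^{-\sigma},\quad y=e^wI^{r/\gamma}. \tag{11}
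$$

*Step 3: comparison.* Regard laissez-faire quantities as functions of $\sigma<\hat\sigma_\infty:=-\log(1-\hat Z)$, and evaluate them at the lockdown's $\sigma(t)$. Take any interval $[t_0,t_1]$ on which $\sigma(t)<\hat\sigma_\infty$. Set $u:=I-\hat I$ and $v:=\hat w-w$. Both vanish at $t_0$.

Let $E:=1-I/c$. Since $\varepsilon\le E$, we have $\gamma I\ge\rho\dot\sigma/E$. Hence $\dot I\le\dot\sigma(e^{-\sigma}-\rho/E)$, even when $\varepsilon=0$. By (8) for laissez-faire,

$$
\dot u\le\rho\dot\sigma\,\frac{E-\hat E}{E\hat E},
$$

and $E\hat E$ is bounded away from zero on $[t_0,t_1]$.

Suppose $u>0$. Then $y\ge e^{-v}\hat y$, so $\varphi-\hat\varphi\le(k/r)v_+$. It follows that

$$
E-\hat E\le\hat I\left(\frac1{\hat c}-\frac1c\right)\le Lv_+,
$$

and so $\dot u\le Lv_+$.

Suppose $v>0$. Since $H$ is decreasing in $w$,

$$
\dot v\le\dot\sigma\,\big[H(\sigma,\hat I,\hat w)-H(\sigma,I,\hat w)\big].
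$$

If $I\le\hat I$, then $y\le\hat y$ on the segment joining these two points. By (11) and Step 1, $\partial H/\partial I\le0$ on that segment, so the bracket is nonpositive. If $I>\hat I$, the bracket is at most $Lu$. Thus $\dot v\le Lu_+$.

Lemma 2 gives $I(t)\le\hat I(\sigma(t))$ as long as $\sigma(t)<\hat\sigma_\infty$. If $\sigma$ reached $\hat\sigma_\infty$ in finite time, $I$ would vanish at that time, which is impossible. Hence $P\le\hat P$ and $Z\le\hat Z$. ∎

### Proof of Proposition 2

Regard laissez-faire quantities as functions of $x<\hat Z/\gamma$, and evaluate them at the lockdown's $x(t)$. Set

$$
u:=I-\hat I,\qquad v:=\varphi-\hat\varphi,\qquad n:=d-I/c\ge0.
$$

Then $n=0$ after $T$. Also $N:=\int_0^Tn\,dt>0$, because the lockdown changes behavior. Using (9) and $S=\hat S-u$, we obtain the exact equations

$$
\begin{aligned}
\dot u&=-a_1Iu+a_2I\hat Iv-\beta SIn,\\
\dot v&=a_3u-(r+a_4I)v+kn,
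\end{aligned} \tag{12}
$$

with $u(0)=v(0)=0$ and

$$
a_1=\beta\left(\hat\varepsilon+\frac Sc\right),\qquad a_2=\frac{\beta S}{c\hat c},\qquad a_3=\frac{r\hat\varphi}{\hat I},\qquad a_4=\frac k{c\hat c}.
$$

Recall that $c_0\le c,\hat c\le c_0+k/r$. While $\hat\varphi$ is nondecreasing, $a_3\le k/c_0$. So there are constants $K,\kappa>0$, independent of $I_0$ and of the lockdown, with the following properties:

- $a_1,a_2,a_4\le K$ always;
- $a_3\le K$ before the laissez-faire peak, by Lemma 1;
- $a_2\ge\kappa$ when $S\ge1/2$.

Choose $\lambda\in(r,\beta-\gamma)$ and $\alpha\in(r/\lambda,1)$. If $I_0\le\delta$ and $x\le\delta$, then (9) gives $I,\hat I\le I_0+\beta x\le(1+\beta)\delta$. Fix $\delta<(1-\rho)/\gamma$ so small that, in this region,

$$
S\ge\tfrac12,\qquad \hat g\ge\lambda,\qquad g\ge\lambda\ \text{ whenever } n=0,\qquad 2KI^\alpha\le\alpha\lambda-r. \tag{13}
$$

In particular, the laissez-faire peak occurs at some $x>\delta$. All $O(\cdot)$ terms below are uniform over lockdowns that end by $T$.

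*Step 1: the state at $T$.* On $[0,T]$, the variables $I$, $x$ and $\hat I$ are all $O(I_0)$, so $x<\delta$ for small $I_0$. Gronwall's inequality applied to (12) gives $|u|+|v|=O(N)$. The first equation then gives $u=O(I_0N)$. The second gives

$$
v(T)\ge ke^{-(r+K)T}N-O(I_0N).
$$

For small $I_0$, therefore, $v(T)>0$ and $|u(T)|/v(T)=O(I_0)$.

*Step 2: there is $t_1\ge T$ with $x(t_1)<\delta$, $u(t_1)\ge0$ and $v(t_1)>0$.* If $u(T)\ge0$, take $t_1=T$. Otherwise let $t_1$ be the first time after $T$ at which $u=0$, $v=0$ or $x=\delta$. It is finite because $I$ increases until then.

On $[T,t_1)$, define $z:=-u/(vI^\alpha)>0$. Since $\hat I>I$ on this interval, (12) gives

$$
\dot z\le z\,\big(r-\alpha\lambda+KI+KzI^\alpha\big)-\kappa I^{2-\alpha}.
$$

Because $I(T)\ge I_0e^{-\gamma T}$, we have $z(T)=O(I_0^{1-\alpha})$, which is below one for small $I_0$. By (13), the term in parentheses is nonpositive when $z\le1$. So $z$ stays below one, and

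$$
\dot z\le-\kappa I^{2-\alpha}\le-\frac\kappa\beta I^{1-\alpha}\dot I.
$$

Integrating and using $z>0$, we get

$$
I(t_1)^{2-\alpha}\le I(T)^{2-\alpha}+\frac{2\beta}\kappa z(T)=O(I_0^{1-\alpha}).
$$

If $x(t_1)=\delta$, then $I(t_1)\ge\lambda(\delta-x(T))$, which contradicts this bound for small $I_0$. If $v(t_1)=0$, then $z\le1$ forces $u(t_1)=0$. This is also impossible, since after $T$ the pair $(u,v)$ is a nonzero solution of a homogeneous linear system. Hence $u(t_1)=0<v(t_1)$.

*Step 3: conclusion.* After $t_1$, system (12) is homogeneous with $a_2>0$ and $a_3\ge0$. So $u>0$ and $v>0$ for all $t>t_1$ with $x(t)<\hat Z/\gamma$.

On this range $du/dx\ge-Ku$. Thus, from any time slightly after $t_1$, prevalence $I\ge u$ is bounded away from zero until $x$ reaches $\hat Z/\gamma$. It follows that $x$ reaches this value in finite time and then exceeds it, so $Z>\hat Z$. On the way, $x$ passes the location of the laissez-faire peak with $u>0$, so $P>\hat P$. ∎

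### Proof of Proposition 3

Let $\theta:=\sqrt2$. We use the clock $x$, and primes denote $d/dx$. Let $x_I\le x_\varphi$ correspond to the dates $t_I\le t_\varphi$.

*Step 1: a monotone envelope of laissez-faire.* For $x\ge0$, define

$$
J(x):=\hat I(\min\{x,x_I\}),\qquad C(x):=\frac{J(x)}{\hat d(\min\{x,x_\varphi\})}.
$$

Then $I_0\le J\le\hat P$, $J<C$ and $C(0)=c_0$. We claim that $J$ and $C$ are nondecreasing and satisfy

$$
J'\ge\beta(1-\gamma x-J)\left(1-\frac JC\right)-\gamma,\qquad CC'\ge k-\frac{rC(C-c_0)}J. \tag{14}
$$

On $[0,x_I]$, we have $(J,C)=(\hat I,\hat c)$, and (14) holds with equality by (9).

On $[x_I,x_\varphi]$, we have $J/C=\hat d$ and $J\ge\hat I$. So the first right-hand side is at most $\hat g\le0=J'$. Also $C=(J/\hat I)\hat c$, where $J/\hat I\ge1$ and both factors are nondecreasing. Hence $C\ge\hat c$ and $C'\ge\hat c'\ge0$, and

$$
CC'\ge\hat c\hat c'=k-\frac{r(\hat c-c_0)}{\hat d}\ge k-\frac{r(C-c_0)}{\hat d}.
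$$

This is the second inequality. Since $\hat c'(x_\varphi)=0$, both right-hand sides of (14) are nonpositive at $x_\varphi$.

Beyond $x_\varphi$, the functions $J$ and $C$ are constant and neither right-hand side increases. This proves the claim.

*Step 2: a barrier for fatigue.* Define

$$
f(C):=\begin{cases}\sqrt{C^2-c_0^2},& c_0\le C\le\theta c_0,\\[2pt] \theta C-c_0,& C\ge\theta c_0.\end{cases}
$$

This function is continuous and satisfies

$$
c_0+f\le\theta C,\qquad \frac{d}{dC}\frac{f^2}2\ge C,\qquad f^2\ge\theta C(C-c_0). \tag{15}
$$

On the first branch, the three statements are, respectively, the Cauchy–Schwarz inequality, an identity, and a consequence of $C+c_0\ge\theta C$.

On the second branch, the first statement is an identity and the second reads $2C-\theta c_0\ge C$. For the third,

$$
f^2-\theta C(C-c_0)=(2-\theta)C^2-\theta c_0C+c_0^2>0,
$$

because $\theta^2<4(2-\theta)$.

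By (14) and (15), the function $\psi:=f(C)^2/2$ satisfies

$$
\psi'\ge CC'\ge k-\frac{2r\psi}{\theta J}. \tag{16}
$$

*Step 3: comparison.* Take any closure and any interval $[0,X]$ with $X<Z/\gamma$. Set $u:=I-\theta J$ and $v:=\varphi^2/2-\psi$. Both are nonpositive at $x=0$.

Under a closure, (2) gives $\varphi d\le I$. So by (9), $(\varphi^2/2)'\le k-r\varphi^2/I$. Where $v>0$, this yields

$$
(\varphi^2/2)'\le k-\frac{2r\psi}{\theta J+u_+}\le k-\frac{2r\psi}{\theta J}+Lu_+.
$$

By (16), $v'\le Lu_+$ there.

Next let $a:=\theta C-c_0$, so that $a\ge f(C)$ and $a\ge(\theta-1)c_0$. If $\varphi>a$, then

$$
\varphi-a\le\frac{\varphi^2-a^2}{2a}\le\frac va.
$$

Hence $c\le\theta C+Lv_+$ everywhere. Where $u>0$, we therefore have

$$
0\le\varepsilon\le1-\frac Ic\le1-\frac JC+Lv_+,\qquad 0<S\le1-\gamma x-J.
$$

By (14), $I'\le J'+Lv_+\le\theta J'+Lv_+$, so $u'\le Lv_+$ there.

Lemma 2 gives $I\le\theta J\le\theta\hat P$.

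*Step 4: sharpness.* By the intermediate value theorem, there is $s\in(\rho,1)$ with $s(s-\rho)=4\rho(1-s)$. Let $c_0\to0$, with

$$
I_0=c_0^2,\qquad k=\frac{\gamma c_0^2}{2(1-s)}.
$$

The function maximized in (10) is log-concave. Its logarithmic derivative is

$$
\frac\rho{S(S-\rho)}-\frac1{2(2-s-S)},
$$

which vanishes at $S=s$. Hence $\hat P\le\sqrt2\,c_0(1-\rho/s)$ for every $r>0$.

Consider first the dynamics with $r=0$. Under any closure, $d\to0$. It follows that $Z\ge1-\rho$, since otherwise $g$ would have a positive limit.

Fix $\ell\in(0,1)$ and impose it until the time $T$ at which $R=1-s$. Before $T$, the path is that of laissez-faire with baseline cost $\ell c_0$. For small $c_0$, equation (9) therefore gives

$$
(\ell c_0+\varphi)^2=(\ell c_0)^2+2kx.
$$

Thus $\ell c_0+\varphi(T)\ge c_0$, and $c\ge(2-\ell)c_0$ at all later times. Either $P\ge2c_0$, or Lemma 3 applies and provides a time after $T$ at which $I=cd$ and $d\ge1-\rho/s-o(1)$. In both cases,

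$$
P\ge(2-\ell)c_0\big(1-\rho/s-o(1)\big).
$$

Keep $T$ fixed. By continuous dependence on finite time intervals, the same bound holds when $r>0$ is small enough given $c_0$. The supremum of $P/\hat P$ is therefore at least $(2-\ell)/\sqrt2$. Now let $\ell\to0$. ∎

### Proof of Proposition 4

Call $t$ a *record time* if $I(t)\ge I(\tau)$ for all $\tau\le t$. At a record time, for every $\tau\in[0,t]$,

$$
0\le\int_\tau^tg\le\int_\tau^t\big(\beta(1-d)-\gamma\big),\qquad\text{so}\qquad \int_\tau^td\le(1-\rho)(t-\tau).
$$

The last inequality extends to $\tau<0$ if we set $d=0$ at negative times. By Fubini's theorem,

$$
\varphi(t)=k\int_{-\infty}^tre^{-r(t-\tau)}\left(\int_\tau^td\right)\mathrm d\tau\le\frac{(1-\rho)k}r.
$$

Thus $c\le b:=c_0+(1-\rho)k/r$ at record times.

Let $I^*(t):=\max_{\tau\le t}I(\tau)$ and $Y(\sigma):=Y_b(\min\{\sigma,\sigma_b\})$. The function $Y$ is continuously differentiable and nondecreasing, and

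$$
Y'\ge e^{-\sigma}-\frac\rho{1-Y/b}\qquad\text{for all }\sigma\ge0.
$$

Set $u:=I^*-I_0-Y(\sigma)$, so that $u(0)\le0$. For almost every $t$ with $u(t)>0$, one of two cases applies.

In the first, $\dot I^*=0$, and so $\dot u\le0$. In the second, $t$ is a record time and $\dot I^*=\dot I>0$. Then $0<\varepsilon\le1-I/b\le1-Y/b$, and (8) gives $\dot I\le\dot\sigma Y'$. Again $\dot u\le0$.

Hence $u\le0$ throughout, and $P\le I_0+\Pi(b)$. ∎

### Proof of Proposition 5

Let $M:=\sup_b\Pi(b)/\sqrt b$, which is positive and finite by (7). Let $s\in(\rho,1)$ attain the maximum in the denominator of $\Lambda$, and set $G:=\sqrt{1-s}\,(1-\rho/s)$.

*Upper bound.* Take any sequence of parameters and lockdowns with $r\to0$. We show that $\limsup\sqrt{r/\gamma}\,P/\hat P\le\Lambda$. We may assume that $P/\hat P\to\infty$, so that $\hat P\to0$.

Let $t_1$ be the time that Lemma 3 provides for the laissez-faire path, and let $B:=\max_{[0,t_1]}\hat c$. By Lemma 1, this maximum is attained at $\min\{t_1,t_\varphi\}$. At that time $\hat d\ge1-\rho/s-o(1)$. This is Lemma 3 if $t_1\le t_\varphi$. Otherwise it follows from $\hat g(t_\varphi)\le0$ and $\hat S(t_\varphi)\ge\hat S(t_1)\ge s-o(1)$. Since $\hat I=\hat c\hat d$,

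$$
c_0\le B\le(1+o(1))\frac{\hat P}{1-\rho/s}. \tag{17}
$$

Next we bound the recovery term in (9). Let $h:=\hat c\hat\varphi/\hat I=\hat\varphi/\hat d$ and $\mu:=(\beta s-\gamma)/2>0$. Far enough along the sequence, $\hat g\ge\mu-\beta\hat d$ on $[0,t_1]$. On this interval,

$$
\dot h=\frac{(\hat c+\hat\varphi)(k\hat d-r\hat\varphi)}{\hat I}-\hat gh\le2k+\beta B-\mu h.
$$

As $h(0)=0$, it follows that $h\le(2k+\beta B)/\mu$. Integrating the last equation of (9) up to $x(t_1)\ge(1-s)/\gamma$ gives

$$
k-\frac{r(2k+\beta B)}\mu\le\frac{B^2}{2x(t_1)}\le\frac{\gamma B^2}{2(1-s)}.
$$

Combining this with (17), we obtain

$$
b:=c_0+\frac{(1-\rho)k}r\le(1+o(1))\frac{\gamma(1-\rho)}{2G^2r}\hat P^2+O(\hat P). \tag{18}
$$

Proposition 4 and (7) give $P\le\hat P+b$. So $b/\hat P\to\infty$, and the term $O(\hat P)$ in (18) is $o(b)$. Applying Proposition 4 again,

$$
P\le\hat P+M\sqrt b\le\hat P+(1+o(1))\,\Lambda\sqrt{\gamma/r}\,\hat P.
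$$

*Lower bound.* Fix $0<b<b^*$. For small $r$, take

$$
k=\frac{rb^*}{1-\rho},\qquad c_0=r,\qquad I_0=r^5,\qquad T=r^{-2},
$$

and impose the mandate $m=1-\rho$ until $T$. Condition (3) holds. By (10),

$$
\hat P\le c_0+G\sqrt{2k/\gamma}=(1+o(1))\,G\sqrt{\frac{2rb^*}{\gamma(1-\rho)}}. \tag{19}
$$

During the mandate, $g<0$. So $I/c\le r^4$, and hence $d=1-\rho$. Writing $\sigma_T:=\sigma(T)$, we get $r^5\le\sigma_T=O(r^3)$. Since $g=-\gamma(1-S)\ge-\gamma\sigma_T$, we also get $I(T)\ge r^5/2$ for small $r$. Finally, $\varphi(T)=b^*(1-e^{-1/r})$. On the window $[T,\,T+r^{-1/2}]$ we therefore have

$$
c\ge\varphi(T)e^{-\sqrt r}\ge b.
$$

We claim that $\liminf_{r\to0}P\ge\Pi(b)$. It suffices to consider those $r$ for which $P\le\Pi(b)$. For them, (7) gives $\varepsilon\ge1-I/b\ge\rho$ on the window, so $\dot\sigma\ge\gamma I$.

Fix $\sigma_1\in(0,\sigma_b)$, and choose $\nu\in(0,1/2]$ with $Y_b'\ge\nu$ on $[0,\sigma_1]$. By (6) and (8), we have $dI/d\sigma\ge Y_b'(\sigma)$ on the window whenever $I\le Y_b(\sigma)$. Consequently, as long as $\sigma\le\sigma_1$,

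$$
I\ge\min\big\{Y_b(\sigma),\ I(T)+Y_b(\sigma)-Y_b(\sigma_T)\big\}\ge\nu\,(r^5+\sigma-\sigma_T).
$$

Thus $r^5+\sigma-\sigma_T$ grows at exponential rate at least $\gamma\nu$. So $\sigma$ reaches $\sigma_1$ within time $O(\log(1/r))$ after $T$, which is inside the window. At that moment,

$$
I\ge Y_b(\sigma_1)-Y_b(\sigma_T)=Y_b(\sigma_1)-o(1).
$$

Letting $\sigma_1\uparrow\sigma_b$ proves the claim.

Together with (19), the claim gives

$$
\liminf_{r\to0}\sqrt{\frac r\gamma}\,\frac P{\hat P}\ge\sqrt{\frac{1-\rho}2}\,\frac{\Pi(b)}{G\sqrt{b^*}}.
$$

Letting $b^*\downarrow b$ and taking the supremum over $b$ yields $\Lambda$. ∎
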